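# Bi-SIS Epidemics on Randomly Overlaid Graphs of Large Spectral Radius - Optimal Bounds on Coexistence Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field model of two *Susceptible-Infected-Susceptible* (SIS) viruses competing on two connected graphs with a common node set. Doshi, Hu and Eun showed that the infected fraction at a coexistence equilibrium (CE) is below $1-1/(R_1+R_2-1)$, where $R_1,R_2$ are the reproduction numbers. We determine how far this can be improved for almost all ways of overlaying two arbitrary graphs, when $R_1,R_2$ stay bounded and the spectral radii tend to infinity. Up to a vanishing error, the infected fraction is at least the larger of the single-virus prevalences $p_1,p_2$. If both viruses keep a non-vanishing share, it is at most $1-1/\min(R_1,R_2)$. Matching constructions give the exact region of limiting prevalences compatible with $(R_1,R_2)$, and likewise with $(p_1,p_2)$. Under a degree condition of optimal order, and away from ties, the coexistence condition reduces to the overlap of the two intervals $[p_\ell,1-1/R_\ell]$.

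## I. Introduction

Rival diseases, opinions and products often reach the same people through different channels. The bi-SIS model describes this with two graphs on one set of nodes, each carrying a virus that excludes the other. The outcome depends on the two graphs and also on the *overlay*, that is, on which node of one graph is identified with which node of the other.

A single SIS virus persists exactly when its reproduction number exceeds one [1]. For two viruses, Sahneh and Scoglio [2] found the survival thresholds and expanded them for very weak and very strong viruses. They also relabeled one graph in simulations to isolate the effect of the overlay. Doshi, Mallick and Eun [3] proved convergence to the set of *coexistence equilibria* (CE) when each virus can invade the other. Generic finiteness of the equilibria was shown in [4].

The closest work to ours is that of Doshi, Hu and Eun [5], who asked how large a CE can be. They proved that a lone virus with reproduction number $R_\ell$ has prevalence $p_\ell\le 1-1/R_\ell$, a bound they trace to [6]. For two viruses they bounded the total prevalence by $1-1/(R_1+R_2-1)$, and gave nodewise upper bounds through the single-virus equilibria. They gave no lower bound on a CE and no extremal examples, and we know of no later published improvement.

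In this paper we find the best possible bounds in terms of $(R_1,R_2)$, and in terms of $(p_1,p_2)$, for *typical* overlays. The graphs are arbitrary, subject to bounded reproduction numbers and large spectral radii. The answer is governed by the slack in the single-virus bound of [5], namely the intervals
$$I_\ell=[\,p_\ell,\;1-1/R_\ell\,],\qquad \ell=1,2 .$$
For all but an exponentially small fraction of overlays, the total prevalence at a CE lies asymptotically in the interval of every virus that keeps a non-vanishing share. In particular, when both do, the *smaller* reproduction number caps the total. Unlike the bounds of [5], ours are asymptotic and exclude some overlays. We show that such an exclusion is necessary.

Section II sets up the model and recalls the results we use. Section III states our results, which are proved in the Appendix. Section IV evaluates the bounds on examples, and Section V concludes.

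## II. Bi-SIS Epidemics on Random Overlays - A Primer

### A. Basic Notations

Vectors in $\mathbb R^N$ are bold. Products, quotients and functions of vectors are taken entrywise, and $\mathbf x\ll\mathbf y$ means $x_i<y_i$ for all $i$. We put $\langle\mathbf x\rangle=\frac1N\sum_i x_i$ and $\|\mathbf x\|=\langle\mathbf x^2\rangle^{1/2}$. For a matrix, $\lambda(\cdot)$ is the spectral radius and $\|\cdot\|$ the operator norm. For a permutation $\pi$, we write $\mathbf x^\pi=[x_{\pi(i)}]$ and $\mathbf B^\pi=[B_{\pi(i)\pi(j)}]$. All graphs are simple, undirected and connected.

### B. The Bi-SIS Model

Let $\mathcal G_1,\mathcal G_2$ have $N$ nodes each, adjacency matrices $\mathbf A,\mathbf B$, spectral radii $\lambda_1,\lambda_2$ and maximum degrees $\Delta_1,\Delta_2$. The overlay $\pi$ identifies node $i$ of $\mathcal G_1$ with node $\pi(i)$ of $\mathcal G_2$. The infection probabilities obey
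$$\dot{\mathbf x}=\beta_1(\mathbf 1-\mathbf x-\mathbf y)\,\mathbf A\mathbf x-\delta_1\mathbf x,\qquad 
\dot{\mathbf y}=\beta_2(\mathbf 1-\mathbf x-\mathbf y)\,\mathbf B^\pi\mathbf y-\delta_2\mathbf y. \tag{1}$$
Put $\tau_\ell=\beta_\ell/\delta_\ell$, $\mathbf W_1=\tau_1\mathbf A$, $\mathbf W_2=\tau_2\mathbf B$ and $R_\ell=\tau_\ell\lambda_\ell$. We always assume $R_1,R_2>1$.

Alone on its own graph, each virus has a unique positive equilibrium, $\mathbf x^*$ or $\mathbf y^*$ [1]. The prevalences $p_1=\langle\mathbf x^*\rangle$ and $p_2=\langle\mathbf y^*\rangle$ do not depend on $\pi$, and [5, Proposition 1] gives
$$p_\ell\le 1-1/R_\ell. \tag{2}$$

A CE is an equilibrium $(\hat{\mathbf x},\hat{\mathbf y})\gg(\mathbf 0,\mathbf 0)$ of (1). We write $X=\langle\hat{\mathbf x}\rangle$ and $Y=\langle\hat{\mathbf y}\rangle$. The invasion numbers
$$\iota_1=\lambda\big(\operatorname{diag}((\mathbf 1-\mathbf y^*)^\pi)\,\mathbf W_1\big),\qquad 
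\iota_2=\lambda\big(\operatorname{diag}(\mathbf 1-\mathbf x^*)\,\mathbf W_2^\pi\big)$$
define the three regimes of [3], [5]:

- **(C1)** $\iota_1>1\ge\iota_2$: only Virus 1 can invade.
- **(C2)** $\iota_2>1\ge\iota_1$: only Virus 2 can invade.
- **(C3)** $\iota_1,\iota_2>1$: both can invade.

Under (C3) a CE exists [3, Theorem 4.3], and [5, Proposition 2] states that
$$X+Y<1-\frac1{R_1+R_2-1}. \tag{3}$$

A sequence of instances $(\mathcal G_1,\mathcal G_2,\tau_1,\tau_2)$ is *admissible* if $R_1,R_2$ are bounded and $\lambda_1,\lambda_2\to\infty$. The growth may be arbitrarily slow relative to $N$. Probabilities refer to a uniformly random $\pi$, and *w.h.p.* means with probability tending to one.

## III. Quantitative Analysis of Typical Overlays

We begin with two-sided bounds. They cover every CE and need no regularity, expansion or spectral gap.

**Theorem 1.** *For every $R>1$ and $\eta>0$ there are $\lambda_0,c>0$ with the following property. If $R_1,R_2\le R$ and $\lambda_1,\lambda_2\ge\lambda_0$, then for all but a fraction $e^{-cN}$ of the overlays, every CE satisfies $X\le p_1$, $Y\le p_2$ and*
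$$\max(p_1,p_2)-\eta\;\le\;X+Y\;\le\;p_1+p_2-p_1p_2+\eta. \tag{4}$$
*It also satisfies*
$$X\ge\eta\ \Rightarrow\ X+Y\le 1-\frac1{R_1}+\eta,\qquad\quad 
Y\ge\eta\ \Rightarrow\ X+Y\le 1-\frac1{R_2}+\eta. \tag{5}$$

The substance is in (5) and in the lower bound of (4). The remaining bounds follow easily from the known comparison with the single-virus equilibria.

For competing products, the lower bound reads $Y\ge(p_1-X)-\eta$: an entrant gains essentially at least as much as the incumbent loses. By (5), making Virus 2 stronger cannot push the total appreciably above $1-1/R_1$ until Virus 1 has almost disappeared. For $R_1=2$ and $R_2=4$, this lowers the cap from $4/5$ in (3) to $1/2$. Together the two bounds identify a winner: if $p_2>1-1/R_1+2\eta$, then $X<\eta$ at every CE.

A virus may still survive on a vanishing fraction of the nodes, which is why (5) is conditional. To control this we use the degree condition
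$$\Delta_\ell\log N=o(\lambda_\ell^2). \tag{6}$$
For regular graphs, it asks that the degree grow faster than $\log N$.

**Theorem 2.** *Along an admissible sequence in which $\mathcal G_1$ satisfies (6),*
$$\iota_1-R_1(1-p_2)\to0\quad\text{in probability}.$$
*The same holds with the indices exchanged.*

An uncorrelated competitor therefore acts on the invasion number like uniform immunization. This picture is familiar from SIR epidemics on random overlay networks [7]. Here it turns (C1)–(C3) into a comparison of $I_1$ and $I_2$.

**Corollary 1.** *Fix $\eta>0$ and an admissible sequence in which both graphs satisfy (6). The following hold w.h.p.*

1. *If $p_1\le1-1/R_2-\eta$ and $p_2\le 1-1/R_1-\eta$, then (C3) holds.*
2. *If $p_1\ge 1-1/R_2+\eta$, then (C1) holds. If $p_2\ge1-1/R_1+\eta$, then (C2) holds.*
3. *If (C3) holds, then every CE has $X+Y\le1-1/\min(R_1,R_2)+\eta$.*

We next show that nothing more can be deduced from either pair of parameters. Call $(a,b)$ the *typical outcome* of an admissible sequence if, for every $\eta>0$, w.h.p. (C3) holds and every CE has $|X-a|+|Y-b|\le\eta$.

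**Theorem 3.**

*(a) Fix $R_1,R_2>1$. Over admissible sequences with these reproduction numbers in which both graphs satisfy (6), the closure of the set of typical outcomes is the triangle*
$$\mathcal T=\{(a,b):\ a,b\ge0,\ \ a+b\le1-1/\min(R_1,R_2)\}.$$

*(b) Without condition (6), this closure is*
$$\mathcal T\ \cup\ \big([0,1-1/R_1]\times\{0\}\big)\ \cup\ \big(\{0\}\times[0,1-1/R_2]\big).$$

*(c) Fix instead the limits $p_1,p_2\in(0,1)$ of the single-virus prevalences. Over admissible sequences, with or without (6), the closure is the trapezoid*
$$\{(a,b):\ a\le p_1,\ \ b\le p_2,\ \ \max(p_1,p_2)\le a+b\le p_1+p_2-p_1p_2\}.$$

Both the triangle and the trapezoid are filled by lollipop graphs, which are cliques with a path attached. Our last result shows that the exceptional set in Theorem 1 and the logarithm in (6) have the right order.

**Proposition 1.**

*(a) There is an admissible sequence for which at least a fraction $2^{-N}$ of the overlays satisfy (C3) and violate both (5) and the upper bound in (4) by a constant.*

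*(b) For every $K>0$ there is an admissible sequence with fixed $R_1,R_2$ and $\lambda_\ell^2\ge K\Delta_\ell\log N$ for $\ell=1,2$, whose typical outcome lies outside $\mathcal T$. In it, (C3) holds w.h.p. although $I_1$ and $I_2$ stay a positive distance apart.*

The proof of Theorem 1 has three steps.

1. We show that, for most overlays, the infection pressures in the two graphs are nearly independent in all states simultaneously. This uses the covering idea of Basak and Mukherjee [8] and Maurey's concentration argument for permutations [9].
2. We prove exact inequalities for one virus facing an independent background. The upper bound adapts the proof of (2) in [5]. The lower bound needs a new weight, fitted to the background.
3. We compare the true CE with this averaged problem, using test functions in the manner of Brezis and Oswald [10].

## IV. Numerical Results

Table I evaluates the bounds on randomly overlaid lollipops whose cliques hold fractions $\kappa_1,\kappa_2$ of the nodes. The entries are limits as $N\to\infty$, computed from (13) in the Appendix. The four rows correspond to the solutions $(u,v)=(1,1),(1,1),(1,8),(9,9)$.

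**Table I. Total prevalence and its bounds**

| $\kappa_1,\kappa_2$ | $R_1,R_2$ | Lower bound (4) | $X+Y$ | Upper bound (4) | Bound (5) | Earlier bound (3) |
|---|---|---|---|---|---|---|
| 0.5, 0.5 | 2.40, 2.40 | 0.292 | **0.417** | 0.498 | 0.583 | 0.737 |
| 0.9, 0.9 | 2.86, 2.86 | 0.585 | **0.630** | 0.828 | 0.650 | 0.788 |
| 0.9, 0.5 | 3.33, 9.89 | 0.630 | **0.674** | 0.796 | 0.700 | 0.918 |
| 0.5, 0.5 | 13.10, 13.10 | 0.462 | **0.687** | 0.710 | 0.924 | 0.960 |

In rows 2 and 3, $I_1$ is short and nearly determines the total. In row 4, each virus nearly saturates its clique when alone, and the upper bound in (4) is close to equality.

## V. Conclusion

For typical overlays with bounded reproduction numbers and large spectral radii, we have found exactly what $(R_1,R_2)$ and $(p_1,p_2)$ each imply about the prevalences at a CE. We have not determined the exact region when all four numbers are prescribed together, nor the best dependence of $\lambda_0$ on $\eta$.

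## Appendix: Proofs of Results

At a CE, define the pressures $\mathbf u=\mathbf W_1\hat{\mathbf x}$ and $\mathbf v=\mathbf W_2^\pi\hat{\mathbf y}$, and put $\mathbf s=\mathbf 1-\hat{\mathbf x}-\hat{\mathbf y}$. The equilibrium equations become
$$\hat{\mathbf x}=\mathbf s\mathbf u,\qquad\hat{\mathbf y}=\mathbf s\mathbf v,\qquad\mathbf s=1/(1+\mathbf u+\mathbf v). \tag{7}$$
Write $\mathbf W=\mathbf W_1$ and $\mathbf u^*=\mathbf W\mathbf x^*=\mathbf x^*/(1-\mathbf x^*)$. We use two standard facts.

**(F1)** *If $\mathbf z\gg\mathbf 0$ and $\mathbf W\mathbf z=\mathbf d\mathbf z$, then $\langle\boldsymbol\zeta\,\mathbf W\boldsymbol\zeta\rangle\le\langle\mathbf d\boldsymbol\zeta^2\rangle$ for every $\boldsymbol\zeta$.*

To see this, multiply $2\zeta_i\zeta_j\le\zeta_i^2z_j/z_i+\zeta_j^2z_i/z_j$ by $W_{ij}$ and sum.

**(F2)** *If $\mathbf 0\ll\mathbf z\ll\mathbf W\mathbf z/(1+\mathbf W\mathbf z)$, then $\mathbf z\ll\mathbf x^*$.*

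Otherwise $r=\max_i z_i/x_i^*\ge1$, and at a maximizing node $z_i<ru_i^*/(1+ru_i^*)\le rx_i^*$, a contradiction.

By (7) and (F2), every CE has $\hat{\mathbf x}\ll\mathbf x^*$ and $\hat{\mathbf y}\ll(\mathbf y^*)^\pi$.

### A. Most overlays make the pressures independent

Let $\mathcal K_\ell=\{\mathbf W_\ell\boldsymbol\zeta:\boldsymbol\zeta\in[-1,1]^N\}$. Call $\pi$ *$\varepsilon$-mixing* if
$$\Big|\frac1N\sum_iF(z^1_i,z^2_i,z^3_i,w_{\pi(i)})-\frac1{N^2}\sum_{i,j}F(z^1_i,z^2_i,z^3_i,w_j)\Big|\le\varepsilon \tag{8}$$
for all $\mathbf z^1,\mathbf z^2,\mathbf z^3\in\mathcal K_1$, all $\mathbf w\in\mathcal K_2$, and all $F:\mathbb R^4\to[-1,1]$ that are 1-Lipschitz in each variable. The uniformity is needed because a CE depends on $\pi$.

**Lemma 1.** *For $R>1$ and $\varepsilon\in(0,1)$ there are $\lambda_0,c>0$ such that, if $R_\ell\le R$ and $\lambda_\ell\ge\lambda_0$ for $\ell=1,2$, all but a fraction $e^{-cN}$ of the overlays are $\varepsilon$-mixing.*

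*Proof.* Let $\theta=\varepsilon/27$. The average degree of a graph is at most its spectral radius, so
$$\operatorname{tr}\mathbf W_\ell^2\le\tau_\ell^2\lambda_\ell N\le R^2N/\lambda_0 .$$
Hence at most $k=R^2N/(\lambda_0\theta^2)$ eigenvalues of $\mathbf W_\ell$ exceed $\theta$ in modulus. Every point of $\mathcal K_\ell$ is within $\theta$, in the norm $\|\cdot\|$, of the ball of radius $R$ in the span of their eigenvectors. This ball has a $\theta$-net of at most $(3R/\theta)^k$ points.

Truncate the entries of the net points at $\pm M$, where $M=R^2/\theta$. This moves each point by at most $R^2/M=\theta$ in the norm $\langle|\cdot|\rangle$. We obtain a $3\theta$-net of $\mathcal K_\ell$ in that norm. Replacing the four vectors in (8) by net points changes the left side by at most $24\theta$.

By the Arzelà–Ascoli theorem, every allowed $F$ is uniformly within $\theta$ on $[-M,M]^4$ of a member of a finite family $\mathcal F$ of allowed functions. This family depends only on $R$ and $\varepsilon$. Replacing $F$ costs another $2\theta$.

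Now fix the net points and a function in $\mathcal F$. The second average in (8) is the expectation of the first. A transposition changes the first by at most $4/N$, so revealing $\pi(1),\pi(2),\dots$ gives a martingale with increments at most $4/N$. By Azuma's inequality, a deviation above $\theta$ has probability at most $2e^{-\theta^2N/32}$.

Thus $\pi$ fails to be $\varepsilon$-mixing with probability at most
$$2|\mathcal F|\,(3R/\theta)^{4k}\,e^{-\theta^2N/32}.$$
Since $N>\lambda_0$, this is at most $e^{-\theta^2N/64}$ when $\lambda_0$ is large. ∎

### B. One virus against an independent background

Let $V>0$ be a random variable with finitely many values. For $t\ge0$ put
$$e_k(t)=\mathbb E(1+t+V)^{-k},\qquad\sigma=e_1,\qquad m=1/\sigma,\qquad g(t)=t\sigma(t).$$
Differentiation gives
$$m'=\frac{e_2}{e_1^2},\qquad m''=\frac{2(e_2^2-e_1e_3)}{e_1^3},\qquad g'=\mathbb E\frac{1+V}{(1+t+V)^2}.$$
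By the Jensen and Cauchy–Schwarz inequalities, and since $e_2\le e_1/(1+t)$,
$$1+t<m\le1+t+\mathbb EV,\qquad 1\le m'\le1+\mathbb EV,\qquad m''\le0,\qquad 0<-\sigma'\le g'\le1. \tag{9}$$
Also $0\le g<1$.

**Lemma 2.** *There is $\mathbf q\in[0,1]^N$ such that, with $\tilde{\mathbf u}=\mathbf W\mathbf q$:*

1. *$\mathbf q=g(\tilde{\mathbf u})$, and $\langle\boldsymbol\zeta\,\mathbf W\boldsymbol\zeta\rangle\le\langle m(\tilde{\mathbf u})\boldsymbol\zeta^2\rangle$ for all $\boldsymbol\zeta$;*
2. *if $\mathbf q\ne\mathbf 0$, then $\langle\sigma(\tilde{\mathbf u})\rangle\ge1/R_1$;*
3. *$\langle\sigma(\tilde{\mathbf u})\rangle\le1-p_1$.*

*Proof.* If $R_1\le m(0)$, take $\mathbf q=\mathbf 0$. Item 1 is clear, item 2 is vacuous, and item 3 follows from (2).

Suppose $R_1>m(0)$. The map $\mathbf z\mapsto g(\mathbf W\mathbf z)$ is a continuous, order-preserving map of $[0,1]^N$ into itself. It increases a small positive multiple of the Perron vector. The iterates of that vector rise to a fixed point $\mathbf q\gg\mathbf 0$. Since $\mathbf W\mathbf q=m(\tilde{\mathbf u})\mathbf q$, (F1) gives item 1.

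Both $g^2$ and $m$ are increasing. The Rayleigh bound, Chebyshev's sum inequality and Jensen's inequality therefore give
$$R_1\langle\mathbf q^2\rangle\ge\langle\mathbf q^2m(\tilde{\mathbf u})\rangle\ge\langle\mathbf q^2\rangle\langle m(\tilde{\mathbf u})\rangle\ge\langle\mathbf q^2\rangle/\langle\sigma(\tilde{\mathbf u})\rangle .$$
This is item 2.

For item 3, put $\mathbf D=1-\mathbf x^*-\sigma(\tilde{\mathbf u})$. We must show $\langle\mathbf D\rangle\ge0$. We construct a weight $\boldsymbol\omega$ such that $\langle\boldsymbol\omega\mathbf D\rangle\ge0$ and $(1-\omega_i)D_i\ge0$ for every $i$.

Let $n(t)=m(t)-1$ and $\rho(t)=t/n(t)$. Concavity gives $n-tn'\ge n(0)>0$. Together with (9), this shows that $\rho$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. Note that
$$1-\sigma=g/\rho. \tag{10}$$
By (F2), $r_i=q_i/x_i^*$ lies in $(0,1)$. Define
$$t_i=\rho^{-1}(r_i),\qquad\psi_i=\frac1{t_i\,n(t_i)},\qquad\omega_i=\psi_i\,\tilde u_i\,u_i^* .$$
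Then $\psi_i$ is a decreasing function of $r_i$. Since $\tilde u_iu_i^*D_i=x_i^*\tilde u_i-q_iu_i^*$, the symmetry of $\mathbf W$ gives
$$\sum_i\omega_iD_i=\sum_{i,j}W_{ij}x_i^*x_j^*\,\psi_i(r_j-r_i)=\frac12\sum_{i,j}W_{ij}x_i^*x_j^*(\psi_i-\psi_j)(r_j-r_i)\ge0 .$$

By (10), $D_i=x_i^*\big(\rho(t_i)/\rho(\tilde u_i)-1\big)$. If $\tilde u_i\le t_i$, then $D_i\ge0$, and
$$x_i^*=\frac{g(\tilde u_i)}{\rho(t_i)}\le\frac{g(t_i)}{\rho(t_i)}=1-\sigma(t_i).$$
This says $u_i^*\le n(t_i)$, so $\omega_i\le1$. If $\tilde u_i\ge t_i$, all these inequalities reverse, giving $D_i\le0$ and $\omega_i\ge1$.

In both cases $(1-\omega_i)D_i\ge0$. Hence $\langle\mathbf D\rangle\ge\langle\boldsymbol\omega\mathbf D\rangle\ge0$. ∎

### C. Comparison with a CE

In this subsection, $C$ denotes constants that depend only on $R$.

**Lemma 3.** *Let $R_1,R_2\le R$ and let $\pi$ be $\varepsilon$-mixing, with $\varepsilon<1$. Given a CE, let $V$ be a uniformly chosen entry of $\mathbf v$, and take $\mathbf q,\tilde{\mathbf u}$ from Lemma 2. Then*
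$$|X-\langle\mathbf q\rangle|+|\langle\mathbf s\rangle-\langle\sigma(\tilde{\mathbf u})\rangle|\le C\varepsilon^{1/6}.$$

*Proof.* We have $\mathbf u,\tilde{\mathbf u}\in\mathcal K_1$, and $\mathbf v=\mathbf w^\pi$ for some $\mathbf w\in\mathcal K_2$. In particular $\mathbb EV\le R$. For $t,w\ge0$ let
$$H(t,w)=\frac{m(t)}{1+t+w}-1 .$$
By (9), $-1\le H\le R$, and $H$ is $(1+R)$-Lipschitz in each variable. Moreover $\sum_jH(t,w_j)=0$ for every $t$. Put $\mathbf h=H(\mathbf u,\mathbf v)$ and $\mathbf f=g(\mathbf u)$. Then (7) gives
$$\mathbf s=\sigma(\mathbf u)(1+\mathbf h),\qquad\hat{\mathbf x}=\mathbf f(1+\mathbf h).$$

Let $\Phi:[0,\infty)^2\to[-1,1]$ be 2-Lipschitz in each variable. Let $\varphi:\mathbb R\to\mathbb R$ be $(1+R)$-Lipschitz with $|\varphi(0)|\le1+R$. We claim that
$$|\langle\mathbf h\,\Phi(\mathbf u,\tilde{\mathbf u})\,\varphi(\mathbf z)\rangle|\le C\sqrt\varepsilon\qquad\text{for all }\mathbf z\in\mathcal K_1. \tag{11}$$
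Here and below, functions of nonnegative arguments are extended by taking positive parts of the arguments. Let $\varphi_L$ be $\varphi$ truncated at $\pm L$, where $L=\varepsilon^{-1/2}$. The function $H\Phi\varphi_L/(CL)$ is allowed in (8), and its double average vanishes. So the truncated term is at most $CL\varepsilon$. The remainder is at most $R\langle\varphi(\mathbf z)^2\rangle/L\le C/L$. This proves (11).

In particular, for $\mathbf b\in[-1,1]^N$, each of
$$\langle\mathbf h\mathbf f\,\mathbf W\mathbf b\rangle,\quad\langle\mathbf h\mathbf q\,\mathbf W\mathbf b\rangle,\quad\langle\mathbf h\mathbf q^2m(\mathbf u)\rangle,\quad\langle\mathbf h\mathbf f\rangle,\quad\langle\mathbf h\,\sigma(\mathbf u)\rangle$$
has modulus at most $C\sqrt\varepsilon$.

Since $\mathbf f\,m(\mathbf u)=\mathbf u=\mathbf W\hat{\mathbf x}$, item 1 of Lemma 2 yields
$$\langle\mathbf f^2m(\mathbf u)\rangle=\langle\mathbf f\,\mathbf W\mathbf f\rangle+\langle\mathbf h\mathbf f\,\mathbf W\mathbf f\rangle\le\langle\mathbf f^2m(\tilde{\mathbf u})\rangle+C\sqrt\varepsilon .$$

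Next let $\boldsymbol\zeta=\mathbf q(1+\mathbf h)$, whose entries lie in $[0,1+R]$. As $\mathbf W\hat{\mathbf x}=\hat{\mathbf x}/\mathbf s$, (F1) gives
$$\langle\boldsymbol\zeta\,\mathbf W\boldsymbol\zeta\rangle\le\langle\boldsymbol\zeta^2/\mathbf s\rangle=\langle\mathbf q^2m(\mathbf u)(1+\mathbf h)\rangle .$$
Therefore
$$\langle\mathbf q^2m(\tilde{\mathbf u})\rangle=\langle\mathbf q\,\mathbf W\mathbf q\rangle=\langle\boldsymbol\zeta\,\mathbf W\boldsymbol\zeta\rangle-\langle\mathbf h\mathbf q\,\mathbf W(\boldsymbol\zeta+\mathbf q)\rangle\le\langle\mathbf q^2m(\mathbf u)\rangle+C\sqrt\varepsilon .$$

Adding the two estimates gives
$$\big\langle(\mathbf f^2-\mathbf q^2)\,(m(\mathbf u)-m(\tilde{\mathbf u}))\big\rangle\le C\sqrt\varepsilon .$$
Since $m'\ge g'>0$, the $i$-th term is at least $|f_i-q_i|^3$. Hence $\langle|\mathbf f-\mathbf q|\rangle\le C\varepsilon^{1/6}$. By (9) we also have $|\sigma(u_i)-\sigma(\tilde u_i)|\le|f_i-q_i|$. The bounds on $\langle\mathbf h\mathbf f\rangle$ and $\langle\mathbf h\,\sigma(\mathbf u)\rangle$ finish the proof. ∎

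*Proof of Theorem 1.* Choose $\varepsilon<\min(\eta,1)$ so that the bound in Lemma 3 is less than $\eta$. Let $\pi$ be $\varepsilon$-mixing, and recall that $X+Y=1-\langle\mathbf s\rangle$.

Lemma 3 and item 3 of Lemma 2 give $X+Y\ge p_1-\eta$. If $X\ge\eta$, then $\mathbf q\neq\mathbf 0$, and item 2 gives $X+Y\le1-1/R_1+\eta$. The statements for Virus 2 follow by exchanging the graphs and using $\pi^{-1}$. Lemma 1 bounds both exceptional sets, and we adjust $\lambda_0$ and $c$ to absorb the factor two.

Finally, (F2) gives $X\le p_1$, $Y\le p_2$ and
$$\mathbf s\ge\frac1{(1+\mathbf u)(1+\mathbf v)}\ge\frac1{(1+\mathbf W_1\mathbf x^*)\,(1+(\mathbf W_2\mathbf y^*)^\pi)} .$$
By (8), the average of the right side is at least $(1-p_1)(1-p_2)-\varepsilon$. ∎

### D. Invasion numbers

We use the matrix Hoeffding inequality [11, Theorem 1.3]. Let $\mathbf M_i$ be independent, centered, symmetric $d\times d$ matrices with $\mathbf M_i^2\preceq\mathbf P_i^2$ for fixed symmetric $\mathbf P_i$. Then
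$$\mathbb P\Big(\Big\|\sum_i\mathbf M_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{8\|\sum_i\mathbf P_i^2\|}\Big).$$

*Proof of Theorem 2.* First let $\mathbf S$ be diagonal with i.i.d. entries in $[0,1]$ of mean $\mu$. Their law may vary along the sequence. We show that $\lambda(\mathbf S\mathbf W)-\mu R_1\to0$ in probability.

Fix $\theta\in(0,1)$. Write $\mathbf W=\mathbf U\boldsymbol\Lambda\mathbf U^T+\mathbf W'$, where the diagonal matrix $\boldsymbol\Lambda$ holds the eigenvalues of modulus above $\theta$, $\mathbf U^T\mathbf U=\mathbf I$, and $\|\mathbf W'\|\le\theta$. Let $\mathbf P_i$ be the outer product of the $i$-th row of $\mathbf U$ with itself. Then $\sum_i\mathbf P_i=\mathbf I$, and
$$\theta^2\operatorname{tr}\mathbf P_i\le[\mathbf W^2]_{ii}\le\tau_1^2\Delta_1=o(1/\log N).$$
Since $\mathbf P_i^2=(\operatorname{tr}\mathbf P_i)\mathbf P_i$, we get $\|\sum_i\mathbf P_i^2\|=o(1/\log N)$.

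Put $\boldsymbol\Gamma=\mathbf U^T\mathbf S\mathbf U$. The inequality above, with $\mathbf M_i=(S_{ii}-\mu)\mathbf P_i$, shows that $\|\boldsymbol\Gamma-\mu\mathbf I\|\to0$ in probability.

The matrices $\mathbf S^{1/2}\mathbf U\boldsymbol\Lambda\mathbf U^T\mathbf S^{1/2}$ and $\boldsymbol\Gamma^{1/2}\boldsymbol\Lambda\boldsymbol\Gamma^{1/2}$ have the same nonzero eigenvalues. Their norm is therefore $\mu R_1+o(1)$ in probability. It differs from $\lambda(\mathbf S\mathbf W)=\|\mathbf S^{1/2}\mathbf W\mathbf S^{1/2}\|$ by at most $\theta$. As $\theta$ is arbitrary, the i.i.d. case follows.

For the permutation, let $Q(t)$ be the $\lceil Nt\rceil$-th smallest entry of $\mathbf 1-\mathbf y^*$ for $0<t\le1$. Set $Q=0$ for $t\le0$ and $Q=1$ for $t>1$. Take i.i.d. uniform variables $\xi_i\in[0,1]$, with ranks $k_i$. The vector $[Q(k_i/N)]$ has the law of $(\mathbf 1-\mathbf y^*)^\pi$.

By the Glivenko–Cantelli theorem, w.h.p.
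$$Q(\xi_i-\theta)\le Q(k_i/N)\le Q(\xi_i+\theta)\qquad\text{for all }i.$$
Each outer family is i.i.d., with mean within $\theta$ of $1-p_2$. The spectral radius of a nonnegative matrix is monotone in its entries. Apply the i.i.d. case to both families and let $\theta\to0$. ∎

*Proof of Corollary 1.* Item 1 is immediate from Theorem 2.

If $p_1\ge1-1/R_2+\eta$, then $R_2(1-p_1)\le1-\eta$. By (2), also $p_2\le p_1-\eta\le1-1/R_1-\eta$, so $R_1(1-p_2)\ge1+\eta$. Theorem 2 and symmetry give item 2.

For item 3, it suffices by symmetry to show $X+Y\le1-1/R_1+\eta$. If $X\ge\eta/2$, use Theorem 1. Otherwise $X+Y\le\eta/2+p_2$. By Theorem 2, w.h.p. $\iota_1>1$ implies $p_2\le1-1/R_1+\eta/2$. ∎

### E. Constructions

**Lollipops.** Fix $\kappa_\ell\in(0,1)$ and $R_\ell>1$. Let $\mathcal G_\ell$ consist of a clique $C_\ell$ on $\lfloor\kappa_\ell N\rfloor$ nodes and a pendant path through the remaining nodes. Its adjacency matrix differs from the all-ones block on $C_\ell$ by a symmetric matrix with absolute row sums at most 3. Hence $\lambda_\ell=\kappa_\ell N+O(1)$, and (6) holds.

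Set $\tau_\ell=R_\ell/\lambda_\ell$. Uniformly in $\mathbf z\in[0,1]^N$, with $\bar z_\ell$ the average of $\mathbf z$ over $C_\ell$,
$$[\mathbf W_\ell\mathbf z]_i=R_\ell\bar z_\ell\,\mathbb 1_{i\in C_\ell}+O(1/N),\qquad\lambda(\operatorname{diag}(\mathbf z)\mathbf W_\ell)=R_\ell\bar z_\ell+O(1/N). \tag{12}$$
At any equilibrium where Virus $\ell$ is present, its infection vector is a positive eigenvector with eigenvalue one of the second matrix in (12), with $\mathbf z$ the susceptible probabilities. So their average on its clique tends to $1/R_\ell$. In particular, the single-virus equilibrium tends uniformly to $1-1/R_\ell$ on $C_\ell$ and to zero elsewhere. Thus $p_\ell\to\kappa_\ell(1-1/R_\ell)$.

Under a random overlay, the fraction of nodes lying in both cliques tends to $\kappa_1\kappa_2$ in probability. By (12), the two pressures at a CE are asymptotically constant on their cliques and zero elsewhere. Every limit point $(u,v)\in[0,\infty)^2$ of these constants solves
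$$\frac{1-\kappa_2}{1+u}+\frac{\kappa_2}{1+u+v}=\frac1{R_1},\qquad\frac{1-\kappa_1}{1+v}+\frac{\kappa_1}{1+u+v}=\frac1{R_2}. \tag{13}$$
These are the critical point equations of the strictly concave function
$$\kappa_1(1-\kappa_2)\log(1+u)+\kappa_2(1-\kappa_1)\log(1+v)+\kappa_1\kappa_2\log(1+u+v)-\frac{\kappa_1u}{R_1}-\frac{\kappa_2v}{R_2}.$$
So (13) has at most one solution.

Suppose it has a solution with $u,v>0$, and put
$$(a,b)=(\kappa_1u/R_1,\ \kappa_2v/R_2). \tag{14}$$
Then $(X,Y)\to(a,b)$ in probability, uniformly over all CE. From (13),
$$a+b=\kappa_1\Big(1-\frac1{R_1}\Big)+(1-\kappa_1)\frac{\kappa_2v}{1+v},\qquad 0<\frac{\kappa_2v}{1+v}<1-\frac1{R_1}.$$
Together with the symmetric identity, this gives $\lim p_\ell<a+b<1-1/R_\ell$ for both $\ell$. By Corollary 1, (C3) holds w.h.p. Hence (14) is the typical outcome.

With $Z=1+u+v$, system (13) is equivalent to
$$\frac{1+u}{R_1}=1-\frac{\kappa_2v}Z,\qquad\frac{1+v}{R_2}=1-\frac{\kappa_1u}Z. \tag{15}$$

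**Chains of cliques.** Let $\mathcal G_2$ be a lollipop, and put $b=\kappa_2(1-1/R_2)$. Choose $R_1>1$ with $1-1/R_1<b$, so that $R_1<R_2$. To form $\mathcal G_1$, take a path on $N$ nodes and turn each of $\lfloor N/k\rfloor$ disjoint consecutive blocks of $k$ nodes into a clique. Here $k\to\infty$ and $k=O(\log N)$. Then $k-1\le\lambda_1\le\Delta_1\le k$. Set $\tau_1=R_1/\lambda_1$.

By Theorem 2 and (2), $\iota_2\ge R_2/R_1-o(1)>1$ w.h.p. By Theorem 1, every CE has $X+Y\ge b-o(1)$ w.h.p. Then (5) forces $X\to0$, and $Y\le p_2$ gives $Y\to b$. So $(0,b)$ is the typical outcome, provided that $\iota_1>1$ w.h.p.

Restricting to one block and bounding the spectral radius below by the least column sum gives
$$\iota_1\ge\frac{R_1}k\Big(\sum_{i\in\text{block}}\big(1-y^*_{\pi(i)}\big)-1\Big). \tag{16}$$
Reveal $\pi$ on the first $\lfloor N^{2/3}\rfloor$ blocks. Each successive node falls outside $C_2$ with conditional probability $1-\kappa_2+O(N^{-1/4})$. Given the earlier blocks, the number of such nodes in a block therefore has point probabilities within a factor $1+o(1)$ of $\mathrm{Bin}(k,1-\kappa_2)$. Consequently:

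**(F3)** *Any prescribed value of binomial probability at least $N^{-1/2}$ is attained by some block w.h.p.*

*Proof of Theorem 3.* Theorem 1 and Corollary 1 show that typical outcomes lie in the stated closed sets. It remains to realize a dense subset of each.

*(a)* Let $a,b>0$ and $a+b<1-1/\min(R_1,R_2)$. The polynomial
$$Z^2-(R_1+R_2-1)Z+R_1R_2(a+b)$$
is negative at $R_1$ and at $R_2$. Its larger root $Z$ thus exceeds both. Put
$$u=R_1-1-\frac{R_1R_2b}Z,\qquad v=R_2-1-\frac{R_1R_2a}Z,\qquad\kappa_1=\frac{R_1a}u,\qquad\kappa_2=\frac{R_2b}v .$$
Then $1+u+v=Z$. Also $u>R_1-1-R_1b>R_1a$, and likewise $v>R_2b$, so $\kappa_1,\kappa_2\in(0,1)$. Equations (14) and (15) hold by construction.

*(b)* By (a) and symmetry, it suffices to realize $(0,b)$ with $1-1/R_1<b<1-1/R_2$. Use a chain of cliques with $\kappa_2=b/(1-1/R_2)$ and $k=\lceil\sqrt{\log N}\,\rceil$. Since $(1-\kappa_2)^k=N^{-o(1)}$, (F3) gives w.h.p. a block entirely outside $C_2$. By (16), $\iota_1\ge R_1-o(1)>1$.

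*(c)* Let $(a,b)$ be interior to the trapezoid. Then $a$, $b$, $a'=p_1-a$ and $b'=p_2-b$ are all positive. Consider the quadratic
$$P(t)=t\big(a'b'+(a'+b')t\big)-(p_1t+aa')(p_2t+bb').$$
Its leading coefficient is $p_1+p_2-p_1p_2-a-b>0$. At $t_1=aa'/(1-p_1)$,
$$P(t_1)=t_1(p_1-a-b)(b'+t_1)<0 .$$
Similarly $P(t_2)<0$ at $t_2=bb'/(1-p_2)$. The larger root $t$ therefore exceeds $t_1$ and $t_2$. Put
$$u=\frac t{a'},\quad v=\frac t{b'},\quad\kappa_1=p_1+\frac au,\quad\kappa_2=p_2+\frac bv,\quad R_1=\frac{\kappa_1u}a,\quad R_2=\frac{\kappa_2v}b .$$
Then $0<\kappa_\ell<1$ because $t>t_\ell$. Also $R_\ell>1$, $\kappa_\ell(1-1/R_\ell)=p_\ell$, and (14) holds.

Dividing $P(t)=0$ by $a'b'$ gives $tZ=\kappa_1u\,\kappa_2v$, where $Z=1+u+v$. Hence
$$1-\frac{\kappa_2v}Z=\frac{\kappa_1-a'}{\kappa_1}=\frac{a+a/u}{\kappa_1}=\frac{1+u}{R_1}.$$
The second equation of (15) follows by symmetry. ∎

*Proof of Proposition 1.*

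*(a)* Take $N$ even and lollipops with $\kappa_1=\kappa_2=1/2$, $R_1=2$ and $R_2=4$. Then $(p_1,p_2)\to(1/4,3/8)$. The cliques are disjoint for a fraction $\binom N{N/2}^{-1}\ge2^{-N}$ of the overlays. For these overlays, (12) gives $\iota_\ell\to R_\ell$, and $(X,Y)\to(1/4,3/8)$ at every CE. The total $5/8$ exceeds both $1-1/R_1=1/2$ and the limit $17/32$ of $p_1+p_2-p_1p_2$.

*(b)* Use a chain of cliques with $\kappa_2=1/2$, $R_2=4$ and $k=\lceil(K+1)\log N\rceil$. Then $b=3/8$, and $\lambda_\ell^2\ge K\Delta_\ell\log N$ for both graphs when $N$ is large.

By Stirling's formula, there is a small $\gamma=\gamma(K)\in(0,1/2)$ such that the value $\lceil(1/2+\gamma)k\rceil$ has $\mathrm{Bin}(k,1/2)$-probability at least $N^{-1/2}$ for large $N$. Choose $R_1$ with
$$\frac58<\frac1{R_1}<\frac58+\frac{3\gamma}4 .$$
The entries of $\mathbf 1-\mathbf y^*$ tend to $1/4$ on $C_2$ and to $1$ elsewhere. So (F3) and (16) give, w.h.p.,
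$$\iota_1\ge R_1\Big(\frac58+\frac{3\gamma}4\Big)-o(1)>1 .$$
The typical outcome is therefore $(0,3/8)$. Since $\lim p_2=3/8>1-1/R_1$, this point lies outside $\mathcal T$, and $I_1$ and $I_2$ stay a positive distance apart. ∎
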